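\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\RSS}{\mathrm{RSS}}
\DeclareMathOperator{\diam}{diam}

\title{Estimating many change regions in polynomial time:\\ a sharp threshold at roundness $\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The mean of a noisy signal on a sphere, or another manifold in $\R^d$, changes on $r$ unknown regions. We ask how fast it can be estimated in polynomial time when $d$ and $r$ are large and the design is arbitrary. Suppose that each region is defined on the manifold by a polynomial inequality of bounded degree, and that the regions are cut out by disjoint convex bodies, each lying between two concentric balls with radius ratio $\kappa$. For $\kappa<\sqrt2$ we give a polynomial-time estimator with mean squared error $\mathrm{poly}(d,r,\log n)/\sqrt n$. It needs no separation and no minimal region size, and its exponent $1/2$ is optimal under the hypergraphic planted clique conjecture. For $\kappa\geq\sqrt2$, a standard pseudorandomness assumption rules out every positive exponent. Exhaustive search has exponent one in both regimes. The upper bound is an oracle inequality that also covers ellipsoids of any bounded axis ratio and non-convex unions of such bodies.
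\end{abstract}

\section{Introduction}
In change region problems, responses are observed at points of a spatial or directional domain, and the aim is to find the parts of the domain on which their mean departs from a background level. With several regions, the usual strategy is to look through windows small enough to contain only one of them. In high dimensions this requires exponentially many windows, and exponentially many observations to populate them.

The recent work of Su, Chen and Wang \cite{SCW} illustrates the difficulty. For one region in a Vapnik--Chervonenkis (VC) class, their exhaustive CUSUM scan has error of order $\log(n)/n$, with a factor linear in the VC dimension. For several discs on $\mathbb S^{d-1}$ with radii and gaps at least $\omega$ and changes of size at least $\theta$, they obtain an error of order $\theta^{-2}\sqrt{d\log(n)/n}$. That result uses about $\omega^{-d}$ windows and requires $\omega^d\theta^2\gtrsim\sqrt{d\log(n)/n}$. They suggest that finite VC dimension is the key requirement for treating other shapes, and leave the computational question open. Related work in Euclidean domains \cite{Brunel,MYR,BKM} treats the dimension as fixed.

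Growing dimension has been studied more in learning theory. One halfspace can be learned in polynomial time from randomly flipped labels under any design \cite{BFKV,DTK}, although statistical query lower bounds indicate that the error then decays no faster than $n^{-1/2}$ \cite{DDKWZ}. Algorithms for many halfspaces under arbitrary designs typically need a margin between the design and the boundary \cite{KS,PV}. Without one, the algorithm of \cite{APS} takes time $2^{\tilde O(\sqrt d)}$ for two halfspaces, and a growing number is hard under a pseudorandomness assumption \cite{DV}. For disjoint regions there is a folklore remedy: their union is determined by the sign of the product of their defining polynomials. This costs $d^{\Theta(r)}$.

We show that the exponential dependence on both $d$ and $r$ can be removed for a broad family of shapes, and we locate the point at which this stops being possible. For regions cut out by disjoint convex bodies of roundness $\kappa$, the best exponent $a$ in a polynomial-time error bound $\mathrm{poly}(d,r,\log n)\,n^{-a}$ is
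\[
 a=1/2\quad\text{if }1\le\kappa<\sqrt2,\qquad\qquad a=0\quad\text{if }\kappa\ge\sqrt2 .
\]
The upper bound (Theorem~\ref{thm:main}) is unconditional. The lower bounds (Theorem~\ref{thm:threshold}) rest on two standard hardness conjectures. Thus the rate $n^{-1/2}$ of \cite{SCW} survives without separation, without a well-spread design and without an exponential sample size. Which shapes allow it is decided by a packing property that the VC dimension does not capture.

The estimator repeatedly splits and merges blocks of observations. Several of its ingredients are borrowed. The residual test that retires a block is adapted from \cite{SCW}. Candidate splits are built from quorum clustering \cite{Carmi}, random hyperplanes \cite{Charikar} and Forster transforms \cite{Forster,DTK}; the last two are combined differently in \cite{APS}. The potential function and the merging step follow boosting by decision trees and branching programs \cite{KM,MM,Kalai}. The main new ingredient is Theorem~\ref{thm:split}, which says that a short list of candidates, computed from the design alone, always contains a useful split. Our polynomials have very large degrees, so the results concern what is possible in principle, and we report no empirical study.

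Section~\ref{sec:framework} presents the model, the estimator and the results. Proofs, ancillary results and the running time are given in the appendices.

\subsection{Notation}
We write $[n]:=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and $B(z,\rho)$ for a closed Euclidean ball. A compact convex set $K$ is \emph{$\kappa$-round} if $B(z,\rho)\subseteq K\subseteq B(z,\kappa\rho)$ for some $z$ and $\rho>0$. A \emph{disc} is a set $\{x\in\mathbb S^{d-1}:\alpha^\top x\ge\beta\}$ with $d\ge2$, $\|\alpha\|=1$ and $\beta\in[0,1]$. For $z\in\R^n$ and non-empty $Q\subseteq[n]$, let $\bar z_Q:=|Q|^{-1}\sum_{i\in Q}z_i$ and $\RSS_Q(z):=\sum_{i\in Q}(z_i-\bar z_Q)^2$.

\section{A framework for many change regions in high dimensions}\label{sec:framework}
Let $X_1,\dots,X_n$ be fixed points, not necessarily distinct, of a set $\M\subseteq\R^d$. We observe
\[
 Y_i=\mu_i^*+\varepsilon_i,\qquad i\in[n].
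\]
The $\varepsilon_i$ are independent, have mean zero and known variance $\sigma^2>0$, and satisfy $\E e^{t\varepsilon_i}\le e^{\sigma^2t^2}$ for all $t$. Gaussian noise is an example.

Given disjoint regions $R_1,\dots,R_r\subseteq\M$ and levels $\mu^{(0)},\dots,\mu^{(r)}$, the \emph{step signal} $\mu\in\R^n$ has $\mu_i=\mu^{(j)}$ if $X_i\in R_j$, and $\mu_i=\mu^{(0)}$ if $X_i$ lies in no region. Put $\Theta:=\max_j|\mu^{(j)}-\mu^{(0)}|$. The change region model is $\mu^*=\mu$, but we allow $\mu$ to be only an approximation of $\mu^*$. We impose two conditions, with parameters $h\in\{1,2,\dots\}$ and $c\in(0,1]$.
\begin{itemize}
\item[(A1)] For a known map $\phi:\M\to\R^p$ with first coordinate $1$, each region has the form $R_j=\{x\in\M:w_j^\top\phi(x)\ge0\}$.
\item[(A2)] There are $m\ge r$ bounded convex sets $K_1,\dots,K_m\subseteq\R^d$, called \emph{pieces}. Each is attached to one region, and each region is covered by its pieces. If $K_{a_0},\dots,K_{a_h}$ are attached to $h+1$ different regions and $y_l\in K_{a_l}$, then
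\[
 \max_{l,l'}\|y_l-y_{l'}\|\ge c\min_l\diam(K_{a_l}).
\]
\end{itemize}
The class in (A1) has VC dimension at most $p$. For boundaries of degree $q$, one takes $\phi$ to be the monomials, and $p\le(d+1)^q$. Condition (A2) lets regions come arbitrarily close to each other, and only prevents $h+1$ of them from crowding around one point. The pieces are unknown and may have very different sizes.

\begin{proposition}\label{prop:shapes}
Condition (A2) holds in the following cases. In (b) and (c), pieces attached to different regions are assumed disjoint, while pieces of the same region may overlap.
\begin{itemize}
\item[(a)] The regions are disjoint discs. Then $m=r$, $h=2$ and $c=1/14$.
\item[(b)] The pieces are $\kappa$-round with $\kappa<\sqrt2$. Then any $h$ with $2h/(h+1)>\kappa^2$ works, with $c=\{\sqrt{2h/(h+1)}-\kappa\}/(2\kappa)$.
\item[(c)] Each piece $K$ is a union of balls of radius $b\diam(K)$, where $0<b\le1/2$. Then $h=2$ and $c=b/7$. Ellipsoids with axis ratio at most $\chi$ qualify, with $b=1/(2\chi^2)$.
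\item[(d)] The regions have arbitrary shapes and are at Euclidean distance at least $\omega$ from each other. The pieces of each region are balls of radius $\omega/6$ that meet it. Then $h=c=1$.
\end{itemize}
\end{proposition}

\subsection{A single split}
Consider a block $Q\subseteq[n]$ on which $\mu$ is not constant, and let $s_Q:=\{\RSS_Q(\mu)/|Q|\}^{1/2}$. We judge a split of $Q$ into $T$ and $Q\setminus T$ by CUSUM contrasts of both the residuals and their squares. For $z\in\R^n$ and $s>0$, define
\[
 \Delta^Q_T(z;s):=\frac1{|Q|}\max\biggl\{\frac1s\Bigl|\sum_{i\in T}(z_i-\bar z_Q)\Bigr|,\ \frac1{s^2}\Bigl|\sum_{i\in T}\Bigl\{(z_i-\bar z_Q)^2-\frac{\RSS_Q(z)}{|Q|}\Bigr\}\Bigr|\biggr\}.
\]
The candidates $T$ are produced without looking at the responses. Throughout, ties are broken by a fixed rule.

\begin{algorithm}[Candidate splits of $Q$]\label{alg:cand}
For each $k=1,\dots,\lceil\log_2n\rceil$, carry out the following steps $n$ times independently, and collect all the sets that are output.
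\begin{enumerate}
\item \emph{Groups.} Set $\ell:=\lceil2^{-k}|Q|\rceil$ and $S:=Q$. While $|S|\ge\ell$, do the following. Find the smallest ball $B(X_{i_0},\varrho)$ with $i_0\in S$ that contains $X_i$ for at least $\ell$ indices $i\in S$. Output the \emph{neighbourhoods} $\{i\in S:\|X_i-X_{i'}\|<\varrho\}$ for $i'\in S$. Move $\ell$ of the indices in the ball from $S$ to a new \emph{group}, with centre $X_{i_0}$ and radius $\varrho$.
\item \emph{Cells.} For each group, draw independent $g_1,\dots,g_k\sim N(0,I_{d+1})$. Divide the group into \emph{cells} according to which of the inequalities $g_t^\top(X_i-X_{i_0},\varrho)>0$, $t\in[k]$, hold.
\item \emph{Thresholds.} For each cell $V$, apply the Forster transform of Lemma~\ref{lem:forster} to $(\phi(X_i)^{\otimes h})_{i\in V}$, obtaining vectors $u_i\in\R^{p^h}$. Output the sets $\{i\in V:u_{ib}>t\}$ and $\{i\in V:-u_{ib}>t\}$ for all coordinates $b$ and all $t\ge0$.
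\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:split}
There is a universal constant $C_1$ such that the following holds. Assume (A1) and (A2), and let $s_Q>0$. With probability at least $1-(3/4)^n$, Algorithm~\ref{alg:cand} outputs a set $T$ with
\[
 \Delta^Q_T(\mu;s_Q)\ge(2pm)^{-C_1h^2/c^2}.
\]
\end{theorem}

The bound does not depend on the design, on $|Q|$, on the levels, or on the fraction of $Q$ that lies in change regions. The cells need not be geometrically small. Instead, convexity ensures that each random hyperplane removes a fixed proportion of the overlap between any $h+1$ regions. After logarithmically many hyperplanes, a typical cell essentially meets at most $h$ regions. Products of $h$ features then suffice in place of products of $r$.

\subsection{Multiple change regions}
Write $\hat G_Q:=\RSS_Q(Y)-|Q|\sigma^2$, and $\hat s_Q:=(\hat G_Q/|Q|)^{1/2}$ when $\hat G_Q>0$. Splitting alone would create too many blocks, so we also merge blocks with similar means and spreads.

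\begin{algorithm}[Split-and-merge estimator]\label{alg:main}
A \emph{run} with parameters $(J,\Gamma)$ starts from the single block $[n]$ and repeats the following round.
\begin{enumerate}
\item \emph{Test.} Retire every block $Q$ with $\hat G_Q\le\Gamma$, setting $\hat\mu_i:=\bar Y_Q$ for $i\in Q$. If no block remains, the run \emph{succeeds}.
\item \emph{Merge.} While unmerged blocks remain, choose one as a \emph{leader} $Q_0$. Unite it with all unmerged blocks $Q$ that satisfy $|\bar Y_Q-\bar Y_{Q_0}|+|\hat s_Q-\hat s_{Q_0}|\le J^{-3}\hat s_{Q_0}$.
\item \emph{Split.} For each resulting block $Q$, call Algorithm~\ref{alg:cand} with fresh randomness and choose the candidate $T$ maximising $\Delta_T^Q(Y;\hat s_Q)$. Replace $Q$ by $T$ and $Q\setminus T$, dropping an empty set. The run \emph{fails} if it would need more than $J^{11}$ splits in total.
\end{enumerate}
Perform a run for each pair such that $J\ge\log(np)$ is a power of two, $\Gamma=2^tJ^{22}\sigma^2\sqrt n$ for an integer $t\ge0$, and $J^{12}\Gamma\le n\sigma^2$. Return $\hat\mu$ from the successful run with the smallest $J^{12}\Gamma$, together with $\hat U:=J^{12}\Gamma/n$. If there is none, return $\hat\mu:=Y$ and $\hat U:=2\sigma^2$.
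\end{algorithm}

Since $\hat G$ is superadditive over disjoint blocks, $\hat s_Q$ is well defined in Step 3. Apart from the data, the algorithm uses only $\sigma$, $\phi$ and $h$. For fixed $h$ its running time is polynomial in $n$, $d$ and $p$; see Appendix~\ref{app:time}.

\begin{theorem}\label{thm:main}
There are a universal constant $C_2$ and an integer $n_0=n_0(h)$ such that the following holds for $n\ge n_0$. Let $\mu^*\in\R^n$ be arbitrary, let $\mu$ be any step signal satisfying (A1) and (A2), and put $L:=\log(n+\Theta/\sigma)$. With probability at least $1-1/n$, the output of Algorithm~\ref{alg:main} satisfies
\[
 \frac1n\|\hat\mu-\mu^*\|^2\ \le\ \hat U\ \le\ U:=(pmL)^{C_2h^2/c^2}\Bigl\{\frac{\sigma^2}{\sqrt n}+\frac1n\|\mu^*-\mu\|^2\Bigr\}.
\]
\end{theorem}

The first inequality says that $\hat U$ is a valid error certificate whatever the true mean. The second shows that the certificate is small whenever a good step approximation exists. The dimension enters only through $p$ and $m$, so polynomially many observations suffice in cases (a)--(c) of Proposition~\ref{prop:shapes} when the degree is bounded and $m$ is polynomial. The theorem also gives estimates of the regions themselves.

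\begin{corollary}\label{cor:regions}
Suppose that $\mu^*=\mu$, and let $\theta>0$ be known. On the event in Theorem~\ref{thm:main} the following hold.
\begin{itemize}
\item[(a)] If $|\mu^{(j)}-\mu^{(0)}|\ge\theta$ for all $j\in[r]$, then $\{i:|\hat\mu_i-\mu^{(0)}|>\theta/2\}$ differs from $\{i:X_i\in\bigcup_jR_j\}$ in at most $4nU/\theta^2$ indices.
\item[(b)] Suppose that the $r+1$ unknown levels are pairwise at least $\theta$ apart, and that each is taken at more than $128nU/\theta^2$ indices. Then from $(\hat\mu,\hat U)$ one can compute $r$ in polynomial time, together with the partition of the design into regions and background, up to relabelling and with at most $16nU/\theta^2$ misassigned points.
\end{itemize}
\end{corollary}

The misclassified fraction has the same dependence $\theta^{-2}n^{-1/2}$ as in \cite[Theorem~2]{SCW}, up to logarithmic factors. Some condition on the levels is needed in (b), because under an arbitrary design two regions with a common level can be indistinguishable from one.

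\subsection{The roundness threshold}
Let $\mathcal C(\kappa)$ be the following class of problems. The set $\M$ is a round sphere of any dimension in $\R^d$, the design on $\M$ is arbitrary, the noise is $N(0,1)$, $\mu^*=\mu$ and $\Theta\le1$. The regions satisfy (A1) with the monomials of degree at most two, and $R_j=\M\cap K_j$ for pairwise disjoint $\kappa$-round bodies $K_j\subseteq\R^d$.

Call an exponent $a$ \emph{attainable} over a class if there are a constant $C$ and a randomised estimator, with running time polynomial in $n$ and $d$, such that
\begin{equation}\label{eq:attain}
 \mathbb P\bigl\{n^{-1}\|\hat\mu-\mu\|^2\le(dr\log n)^Cn^{-a}\bigr\}\ge9/10
\end{equation}
for all problems in the class with $n\ge C$. Without the time constraint, $a=1$ is achieved for every $\kappa$. Indeed, by Sauer's lemma and a standard union bound, least squares over all $r$-tuples of sets of the form (A1) has error $O(rp\log(n)/n)$.

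We use the following two conjectures.
\begin{itemize}
\item[(HPC)] \emph{Hypergraphic planted clique} \cite[Conjecture~1]{LZ}. Fix $k\ge2$ and $\epsilon\in(0,1)$. Consider the uniformly random $k$-uniform hypergraph on $d$ vertices, with or without a clique planted on $\lceil d^{(1-\epsilon)/2}\rceil$ random vertices. For every polynomial-time test between the two, the sum of the error probabilities has limit inferior at least $1/2$.
\item[(PRG)] \emph{Local pseudorandom generators} \cite[Assumption~2.1]{DV}. For every $s>1$ there are $k$ and $P:\{-1,1\}^k\to\{0,1\}$ with the following property. Let $S_1,\dots,S_{D^s}$ be independent uniform $k$-tuples of distinct elements of $[D]$, and let $z$ be uniform on $\{-1,1\}^D$. Given the tuples, no polynomial-time algorithm distinguishes the bits $P(z_{S_i})$ from independent fair bits with advantage above $1/3$ as $D\to\infty$.
\end{itemize}

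\begin{theorem}\label{thm:threshold}
\begin{itemize}
\item[(a)] If $1\le\kappa<\sqrt2$, then $a=1/2$ is attainable over $\mathcal C(\kappa)$. Under (HPC), no $a>1/2$ is attainable, even for a single disc.
\item[(b)] If $\kappa\ge\sqrt2$, then under (PRG) no $a>0$ is attainable over $\mathcal C(\kappa)$.
\item[(c)] The conclusion of (b) also holds if the $K_j$ are instead disjoint translates of one unknown ellipsoid of unrestricted axis ratio.
\end{itemize}
\end{theorem}

The constant has a geometric explanation. Arbitrarily many disjoint unit balls can have their centres within distance $\sqrt2$ of a common point. At any smaller distance their number is bounded, whatever the dimension. The hard bodies in (b) taper from such balls towards a sphere of lower dimension that carries the design. Smooth bodies cannot taper in this way, which is why Proposition~\ref{prop:shapes}(c) tolerates any bounded axis ratio. In (b) and (c) each region on its own is estimable in polynomial time, by Theorem~\ref{thm:main} with $h=r=1$. The hardness comes from having many of them.

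\subsection{Extension}
The in-sample guarantee also yields predictions at new points.

\begin{corollary}\label{cor:pac}
Let $R$ be a union of regions satisfying (A1) and (A2), and let $P_X$ be any distribution on $\M$. Suppose that $n-1$ independent points from $P_X$ are labelled by membership of $R$, with labels flipped independently with known probability $\eta\in[0,1/2)$. For $n\ge n_0$, a polynomial-time rule predicts the membership of a new point from $P_X$ with error probability at most $(pm\log n)^{C}(1-2\eta)^{-2}n^{-1/2}$, where $C$ depends only on $h$ and $c$.
\end{corollary}

For example, unions of polynomially many disjoint ellipsoids of bounded axis ratio can be learned in polynomial time from noisy labels, under every distribution and with no margin.

Two questions remain open. We have not determined the optimal powers of $d$ and $r$. Also, our estimator returns subsets of the design, and we do not know whether the parameters of well-fitting regions can be found in polynomial time.

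\appendix
\section{Proofs of the main results}
By rescaling, we take $\sigma=1$ in the proofs of the theorems.

\subsection{Proof of Theorem~\ref{thm:split}}
We first show that the cells nearly separate the regions. Put $c_0:=c^2/\{8\pi(h+1)\}$.

\begin{proposition}\label{prop:sep}
Assume (A2). Fix $k\ge1$ and a measure $\nu$ on $Q$ that gives positive mass to every index. One execution of Steps 1 and 2 of Algorithm~\ref{alg:cand} produces at most $4^k$ cells, which cover at least half of $Q$. Moreover, there are sets $D_1,D_2\subseteq Q$ such that:
\begin{itemize}
\item[(i)] $D_1$ is covered by at most $m$ neighbourhoods, each of size less than $2^{-k}|Q|$;
\item[(ii)] $\E\,\nu(D_2)\le m^{h+1}e^{-c_0k}\nu(Q)$;
\item[(iii)] for each cell $V$, the points indexed by $V\setminus(D_1\cup D_2)$ meet at most $h$ regions.
\end{itemize}
\end{proposition}

\begin{proof}
There are at most $2^k$ groups, each with at most $2^k$ cells. At most $\ell-1<2^{-k}|Q|\le|Q|/2$ indices are left ungrouped. By minimality of $\varrho$, each neighbourhood also has at most $\ell-1$ elements.

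Assign every $i\in Q$ with $X_i\in R_j$ to one piece of $R_j$ that contains $X_i$, and let $I_a$ be the set of indices assigned to $K_a$. Call $K_a$ \emph{small} for a group of radius $\varrho$ if $\diam(K_a)<\varrho$, and \emph{large} otherwise.

\textbf{Step 1: small pieces.} Let $D_1$ be the union of the sets $I_a\cap G$, over all pieces $K_a$ and groups $G$ for which $K_a$ is small. Fix $a$, and let $S$ be the set of remaining indices just before the first such group is formed. If $I_a\cap S$ is non-empty, it lies in the neighbourhood output at that moment for any one of its members. This neighbourhood therefore covers $D_1\cap I_a$, which proves (i).

\textbf{Step 2: one hyperplane.} Fix a group $G$ with centre $X_{i_0}$ and radius $\varrho>0$. Fix large pieces $K_{a_0},\dots,K_{a_h}$ attached to different regions. For $V\subseteq G$, define
\[
 \Pi(V):=\prod_{l=0}^h\nu(I_{a_l}\cap V)^{1/(h+1)}.
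\]
Let $x_i:=(X_i-X_{i_0})/\varrho$ and $\tilde x_i:=(x_i,1)/\sqrt{1+\|x_i\|^2}$. Let $H:=\{i:g^\top\tilde x_i>0\}$, where $g\sim N(0,I_{d+1})$. We claim that, for fixed $V$,
\begin{equation}\label{eq:contract}
 \E\{\Pi(V\cap H)+\Pi(V\setminus H)\}\le(1-c_0)\Pi(V).
\end{equation}
We may assume $\Pi(V)>0$. Let $\nu_l$ be the restriction of $\nu$ to $I_{a_l}\cap V$, normalised to a probability measure. Since $\|x_i\|\le1$, the $\nu_l$-mean of $\tilde x_i$ has the form $\xi_l=\omega_l\,(y_l,1)$, where $\omega_l\ge1/\sqrt2$ and $y_l$ is a convex combination of the $x_i$, $i\in I_{a_l}\cap V$. By convexity, $X_{i_0}+\varrho y_l\in K_{a_l}$. Hence (A2) gives a pair, say $0$ and $1$, with $\|y_0-y_1\|\ge c$. As $\|y_1\|\le1$,
\[
 c/\sqrt2\le\omega_0\|y_0-y_1\|\le\|\omega_0y_0-\omega_1y_1\|+|\omega_0-\omega_1|\le\sqrt2\,\|\xi_0-\xi_1\|.
\]
Write $t_l:=\nu_l(H)$. For a unit vector $x$ we have $\E(g\mathbf 1\{g^\top x>0\})=x/\sqrt{2\pi}$, and so $\E\{(t_0-t_1)g\}=(\xi_0-\xi_1)/\sqrt{2\pi}$. Projecting on the direction of $\xi_0-\xi_1$ and applying Cauchy--Schwarz gives
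\[
 \E(t_0-t_1)^2\ge\frac{\|\xi_0-\xi_1\|^2}{2\pi}\ge\frac{c^2}{8\pi}.
\]
On the other hand, H\"older's inequality gives
\begin{align*}
 \frac{\Pi(V\cap H)+\Pi(V\setminus H)}{\Pi(V)}
 &=\prod_lt_l^{1/(h+1)}+\prod_l(1-t_l)^{1/(h+1)}\\
 &\le\bigl\{\sqrt{t_0t_1}+\sqrt{(1-t_0)(1-t_1)}\bigr\}^{2/(h+1)}\\
 &\le\{1-(t_0-t_1)^2\}^{1/(h+1)}\le1-\frac{(t_0-t_1)^2}{h+1}.
\end{align*}
For the second inequality, write $t_l=\cos^2\vartheta_l$ with $\vartheta_l\in[0,\pi/2]$, and note that $|t_0-t_1|\le|\sin(\vartheta_0-\vartheta_1)|$. This proves \eqref{eq:contract}. Applying it conditionally to the $k$ hyperplanes in turn,
\begin{equation}\label{eq:affinity}
 \E\sum_{\text{cells }V\subseteq G}\Pi(V)\le e^{-c_0k}\,\Pi(G)\le e^{-c_0k}\nu(G).
\end{equation}

\textbf{Step 3: large pieces.} In each cell $V$, score every region by the maximum of $\nu(I_a\cap V)$ over its large pieces, with score zero if it has none. Keep the $\min(h,r)$ regions with the highest scores. Put $I_a\cap V$ into $D_2$ for every large piece of the other regions. Then (iii) holds.

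A group of radius zero meets at most one region, so it contributes nothing to $D_2$. In any other group, consider a non-empty discarded set $I_a\cap V$. Its piece, followed by the heaviest large pieces of the $h$ kept regions, forms a tuple as in Step 2. It has the smallest mass in that tuple, so $\nu(I_a\cap V)\le\Pi(V)$. Summing \eqref{eq:affinity} over the at most $m^{h+1}$ ordered tuples and over the groups gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Let $f_i:=(\mu_i-\bar\mu_Q)/s_Q$ and $\nu(A):=|Q|^{-1}\sum_{i\in A}(1+f_i^2)$, so that $\nu(Q)=2$. Choose
\[
 k:=\bigl\lceil c_0^{-1}\log\{96(h+1)p^hm^{h+1}\}\bigr\rceil.
\]
For every $k\ge\log_2n$ the groups are singletons and the construction is the same. We may therefore regard Algorithm~\ref{alg:cand} as using this $k$.

Consider one of its $n$ executions. By Markov's inequality, $\nu(D_2)\le4m^{h+1}e^{-c_0k}$ with probability at least $1/2$. All Forster transforms succeed with probability at least $3/4$. We work on the intersection of these events, which has probability at least $1/4$.

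Let $\gamma$ be the largest value of $\Delta_T^Q(\mu;s_Q)$ among the sets output by this execution. Each such set satisfies
\begin{equation}\label{eq:disc}
 \Bigl|\sum_{i\in T}f_i\Bigr|\le\gamma|Q|,\qquad\Bigl|\sum_{i\in T}(f_i^2-1)\Bigr|\le\gamma|Q|.
\end{equation}
In particular, every neighbourhood has $\nu$-mass at most $2^{1-k}+\gamma$. Put $D:=D_1\cup D_2$. Since $2^{-k}\le e^{-c_0k}$,
\begin{equation}\label{eq:bad}
 2\nu(D)\le2m\gamma+12m^{h+1}e^{-c_0k}\le2m\gamma+\frac1{8(h+1)p^h}.
\end{equation}

\textbf{Step 1: a quadratic that avoids the levels.} Fix a cell $V$, and let $\mathcal J$ index the at most $h$ regions met by $V\setminus D$. Put $f^{(j)}:=(\mu^{(j)}-\bar\mu_Q)/s_Q$. For a unit vector $(\alpha,\beta)$, let $q(t):=\alpha(t^2-1)+2\beta t$. The vector $(t^2-1,2t)$ has length $1+t^2$, so $|q(t)|\le1+t^2$.

At $t=f^{(j)}$, $j\in\mathcal J\cup\{0\}$, the lines orthogonal to these at most $h+1$ vectors leave an angular gap of at least $\pi/(h+1)$. Taking $(\alpha,\beta)$ in the middle of that gap gives
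\[
 |q(f^{(j)})|\ge\sin\frac{\pi}{2(h+1)}\ge\frac1{h+1},\qquad j\in\mathcal J\cup\{0\}.
\]

\textbf{Step 2: matching its signs.} Let $\tau_j$ be the sign of $q(f^{(j)})$. The design is finite. After slightly raising the first coordinate of $w_j$, we therefore have $w_j^\top\phi(X_i)>0$ for $X_i\in R_j$ and $w_j^\top\phi(X_i)<0$ otherwise. The function
\[
 x\mapsto\tau_0\prod_{j\in\mathcal J:\,\tau_j\ne\tau_0}\{-w_j^\top\phi(x)\}
\]
is linear in $\phi(x)^{\otimes h}$ and does not vanish on the design. Because the regions are disjoint, its sign at $X_i$ is that of $q(f_i)$ for every $i\in V\setminus D$.

Lemma~\ref{lem:forster} now provides a unit vector $w'$ for which $v_i:=w'^\top u_i$ satisfies $|v_i|\le1$, $\sum_{i\in V}|v_i|\ge|V|/(2p^h)$, and $q(f_i)v_i\ge|v_i|/(h+1)$ on $V\setminus D$. Consequently,
\begin{equation}\label{eq:lower}
 \sum_{i\in V}q(f_i)v_i\ge\frac{|V|}{2(h+1)p^h}-2|Q|\,\nu(V\cap D).
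\end{equation}

\textbf{Step 3: comparison with the candidates.} By \eqref{eq:disc}, $|\sum_{i\in T}q(f_i)|\le3\gamma|Q|$ for every output set $T$. Moreover,
\[
 u_{ib}=\int_0^1\bigl(\mathbf 1\{u_{ib}>t\}-\mathbf 1\{-u_{ib}>t\}\bigr)\,dt
\]
and $\sum_b|w'_b|\le p^{h/2}$. So the left side of \eqref{eq:lower} is at most $6p^{h/2}\gamma|Q|$. Summing over the cells and using \eqref{eq:bad},
\[
 6\cdot4^kp^{h/2}\gamma\ge\frac1{4(h+1)p^h}-2\nu(D)\ge\frac1{8(h+1)p^h}-2m\gamma .
\]
Since $k=O(h^2c^{-2}\log(2pm))$, this gives $\gamma\ge(2pm)^{-C_1h^2/c^2}$. The $n$ executions are independent, and the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Every run has $J\ge\log n$. By the choice of $n_0$, we may thus assume that $J$ exceeds any required constant depending on $h$. Write $G_Q:=\RSS_Q(\mu)$ and $\Phi(Q):=|Q|s_Q$, with $\Phi(\emptyset):=0$.

\textbf{Step 1: uniform control of the noise.} Fix a run and put $N:=J^{11}$. Generate in advance, independently of the noise, the randomness used by its $t$th call to Algorithm~\ref{alg:cand}, for $t\in[N]$, and condition on it. Each call outputs at most $(np)^{h+5}\le e^{(h+5)J}$ sets.

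Label the initial block $0$, and label the two sets created by the $t$th split $2t-1$ and $2t$. All sets that occur in the run are then determined by two pieces of information: which split, if any, each labelled set enters after merging, and the position of each chosen candidate in its list. As $Y$ varies, there are therefore at most $(N+1)^{2N+1}e^{(h+5)JN}$ possible histories.

Let $\mathcal F$ consist of the pairs $(Q,T)$ in which $Q$ is a block, before or after merging, in some possible history, and $T$ is either $Q$ or one of its candidates. This family does not depend on the noise, and $\log|\mathcal F|\le J^{13}$.

Put $\lambda:=J^7$. Consider the event that, for all $(Q,T)\in\mathcal F$,
\begin{equation}\label{eq:noise}
 \Bigl|\sum_{i\in T}a_i\varepsilon_i\Bigr|\le\lambda\Bigl(\sum_{i\in T}a_i^2\Bigr)^{1/2},\qquad\Bigl|\sum_{i\in T}(\varepsilon_i^2-1)\Bigr|\le\lambda^2\sqrt n,
\end{equation}
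where $a_i$ is any of the four sequences $1$, $\mu_i-\bar\mu_Q$, $\mu^*_i-\bar\mu^*_Q$ and $\mu^*_i-\mu_i$. By the sub-Gaussian tail bound and Bernstein's inequality \cite[Theorem~2.8.1]{Vershynin}, each inequality fails with probability at most $2e^{-c_1\lambda^2}$, for a universal $c_1>0$. Hence \eqref{eq:noise} fails with probability at most $10\exp(J^{13}-c_1J^{14})\le n^{-3}$.

There are at most $(\log_2n)^2$ runs. So, with probability at least $1-1/(2n)$, \eqref{eq:noise} holds for all of them and also $\|\varepsilon\|^2\le2n$. We work on this event.

\textbf{Step 2: perturbation bounds.} Let $b:=\mu^*-\mu$, $e:=Y-\mu=\varepsilon+b$ and $W:=\lambda^2\sqrt n+\|b\|^2$. Fix $(Q,T)\in\mathcal F$ and put $g_i:=\mu_i-\bar\mu_Q$. By \eqref{eq:noise} and Cauchy--Schwarz,
\[
 \Bigl|\sum_{i\in T}e_i\Bigr|\le\sqrt{2W|Q|},\qquad\Bigl|\sum_{i\in T}g_ie_i\Bigr|\le\sqrt{2WG_Q},\qquad\Bigl|\sum_{i\in T}(e_i^2-1)\Bigr|\le2W.
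\]
Taking $T=Q$ gives $|\bar e_Q|\le\sqrt{2W/|Q|}$. Substituting $Y_i-\bar Y_Q=g_i+e_i-\bar e_Q$ and expanding,
\begin{align}
 \Bigl|\sum_{i\in T}(Y_i-\bar Y_Q-g_i)\Bigr|&\le3\sqrt{W|Q|},\label{eq:p1}\\
 \Bigl|\sum_{i\in T}\{(Y_i-\bar Y_Q)^2-1-g_i^2\}\Bigr|&\le6\sqrt{WG_Q}+8W.\label{eq:p2}
\end{align}
In particular,
\begin{equation}\label{eq:p3}
 |\hat G_Q-G_Q|\le6\sqrt{WG_Q}+8W\le G_Q/2+26W.
\end{equation}
No structure of $\mu$ was used. The same bounds therefore hold with $\mu^*$ in place of $\mu$ and $W_0:=\lambda^2\sqrt n$ in place of $W$.

\textbf{Step 3: the certificate is valid.} Every run has $W_0\le J^{-8}\Gamma$. By \eqref{eq:p3} for $\mu^*$, a retired block $Q$ satisfies
\[
 \sum_{i\in Q}(\bar Y_Q-\mu_i^*)^2=\RSS_Q(\mu^*)+|Q|\bar\varepsilon_Q^{\,2}\le2\Gamma+52W_0+\lambda^2\le3\Gamma .
\]
A successful run partitions $[n]$ into at most $2N+1$ retired blocks, so $\|\hat\mu-\mu^*\|^2\le J^{12}\Gamma$. If no run succeeds, then $\|\hat\mu-\mu^*\|^2=\|\varepsilon\|^2\le2n$. This proves the first inequality of the theorem.

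\textbf{Step 4: progress in a suitable run.} Let $J$ be the least power of two with
\[
 J\ge\max\bigl\{2(2pm)^{C_1h^2/c^2},\ C_3rL,\ \log(np)\bigr\},
\]
where $C_3$ is a large universal constant. Let $\Gamma$ be the least number $2^tJ^{22}\sqrt n$, with integer $t\ge0$, that is at least $J^8W$. Then $\Gamma\le2J^8W$. Suppose for now that $J^{12}\Gamma\le n$, so that this run is performed.

The input of each call to Algorithm~\ref{alg:cand} is independent of the randomness of that call. By Theorem~\ref{thm:split}, outside a further event of probability at most $N(3/4)^n\le1/(2n)$, every call with $s_Q>0$ returns a candidate with $\Delta^Q_T(\mu;s_Q)\ge2/J$.

Any block that survives the test has $\hat G_Q>\Gamma$, and so does any union of such blocks formed by merging. For these blocks \eqref{eq:p3} gives $G_Q\ge\Gamma/2$, whence $W/G_Q\le2J^{-8}$. Combining \eqref{eq:p1}--\eqref{eq:p3} with the bound on $\bar e_Q$ and with $\Delta_T^Q(\mu;s_Q)\le1$, we obtain
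\begin{equation}\label{eq:relative}
 \Bigl|\frac{\hat s_Q}{s_Q}-1\Bigr|+\frac{|\bar Y_Q-\bar\mu_Q|}{s_Q}+\bigl|\Delta_T^Q(Y;\hat s_Q)-\Delta_T^Q(\mu;s_Q)\bigr|=O(J^{-4})
\end{equation}
for $(Q,T)\in\mathcal F$, with a universal implied constant.

Put $\delta:=J^{-3}$. By \eqref{eq:relative}, each block $Q$ merged with a leader $Q_0$ satisfies
\[
 |\bar\mu_Q-\bar\mu_{Q_0}|+|s_Q-s_{Q_0}|\le2\delta s_{Q_0}.
\]
Their union $Q'$ therefore has
\[
 s_{Q'}^2\le\max_Q\{s_Q^2+(\bar\mu_Q-\bar\mu_{Q_0})^2\}\le(1+2\delta)^2s_{Q_0}^2,
\]
while each of them has $s_Q\ge(1-2\delta)s_{Q_0}$. So merging multiplies the sum of $\Phi$ over the current blocks by at most $1+5\delta$.

Again by \eqref{eq:relative}, each chosen split has $\Delta_T^Q(\mu;s_Q)\ge1/J$. By Lemma~\ref{lem:potential}, splitting multiplies the sum by at most $1-J^{-2}/2$. Retiring blocks cannot increase it. Each full round thus multiplies the sum by at most $1-J^{-3}$.

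Initially the sum is at most $n\Theta\le e^{2L}/4$, and every block that survives a test has $\Phi(Q)=\sqrt{|Q|G_Q}\ge1$. Hence at most $1+2LJ^3\le J^4$ rounds reach the merging step.

\textbf{Step 5: the number of splits.} A surviving block has $n^{-1/2}\le s_Q\le\Phi(Q)\le n\Theta$. Thus $\hat s_Q\in[e^{-L},e^{2L}]$, and $\hat s_Q$ lies in one of $O(L)$ dyadic intervals $[t,2t)$. Some $i\in Q$ has $|\mu_i-\bar\mu_Q|\le s_Q$, so $\bar Y_Q$ is within $2\hat s_Q\le4t$ of one of the $r+1$ levels.

The pairs $(\bar Y_Q,\hat s_Q)$ therefore lie in $O(rL)$ rectangles with sides $8t$ and $t$. Divide each rectangle into $O(\delta^{-2})$ squares of side $\delta t/2$. Two leaders in the same round cannot lie in one square, since the later would have been merged with the earlier. So a round has $O(rLJ^6)$ leaders, which is at most $J^7$ by the choice of $C_3$.

The run thus needs at most $J^{11}$ splits and succeeds, giving $n\hat U\le J^{12}\Gamma$. If instead $J^{12}\Gamma>n$, then $n\hat U\le2n\le2J^{12}\Gamma$. In either case,
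\[
 n\hat U\le4J^{20}W\le4J^{34}(\sqrt n+\|b\|^2).
\]
Since $r\le m$, we have $J\le(pmL)^{O(h^2/c^2)}$, and the proof is complete.\qed

\subsection{Proof of Corollary~\ref{cor:regions}}
In (a), a misclassified index has $|\hat\mu_i-\mu_i|\ge\theta/2$, which gives the bound.

For (b), call $t\in\R$ \emph{popular} if more than $64n\hat U/\theta^2$ of the $\hat\mu_i$ lie within $\theta/8$ of $t$. At most $64n\hat U/\theta^2$ indices have $|\hat\mu_i-\mu_i|>\theta/8$. Hence every level is popular, and every popular value is within $\theta/4$ of a level.

The popular values form a finite union of intervals, found by sorting. Select greedily a maximal set of them with pairwise distances above $\theta/2$. At most one selected value lies within $\theta/4$ of any given level. By maximality, each level is within $\theta/2$ of a selected value. That value is within $\theta/4$ of some level, which must be the same one. So exactly $r+1$ values are selected, one for each level. Assigning $i$ to the selected value nearest to $\hat\mu_i$ is correct unless $|\hat\mu_i-\mu_i|\ge\theta/4$, and this happens at most $16nU/\theta^2$ times.\qed

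\subsection{Proof of Theorem~\ref{thm:threshold}}
\textbf{Part (a).} Attainability follows from Proposition~\ref{prop:shapes}(b) and Theorem~\ref{thm:main}, with $m=r$, $p\le(d+1)^2$ and $L\le2\log n$.

Now suppose that \eqref{eq:attain} holds for single discs with $a=1/2+\epsilon$, where we may assume $0<\epsilon<1/2$. Fix an integer $k>(2C+1)/\epsilon$, and put $t:=\lceil d^{(1-\epsilon)/2}\rceil$, $n:=\binom dk$ and $\theta:=1/\log n$. For each $k$-subset $e$ of $[d]$, take the design point $X_e:=\mathbf 1_e/\sqrt k\in\mathbb S^{d-1}$. If $A\subseteq[d]$ has size $t$, then $X_e$ lies in the disc $\{x:x^\top\mathbf 1_A/\sqrt t\ge\sqrt{k/t}\}$ exactly when $e\subseteq A$. A disc is the intersection of the sphere with a ball, so this is a problem in $\mathcal C(1)$.

We turn edge indicators into Gaussian responses by the device of \cite{MW,BBH}. Let $\varphi$ be the standard normal density. If $e$ is an edge, draw $Y_e\sim N(\theta,1)$. Otherwise draw $Y_e$ from the density proportional to $\{2\varphi(y)-\varphi(y-\theta)\}_+$. Rejection sampling from $\varphi$ does this within $n$ trials, except with probability $2^{-n}$. The negative part of $2\varphi(y)-\varphi(y-\theta)$ has mass at most
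\[
 \mathbb P\{N(\theta,1)>\theta^{-1}\log2\}=o(1/n),
\]
so a fair bit is mapped to within total variation distance $o(1/n)$ of $N(0,1)$. Given a planted clique $A$, the law of $Y$ is thus within $o(1)$ of the model with level $\theta$ on the disc and $0$ outside.

By \eqref{eq:attain}, with probability at least $9/10-o(1)$, the family $\hat E:=\{e:\hat\mu_e>\theta/2\}$ differs from the family of $k$-subsets of $A$ in at most
\[
 4\theta^{-2}(d\log n)^Cn^{1/2-\epsilon}\le d^{C+k/2-k\epsilon+o(1)}=o\Bigl(\tbinom{t-1}{k-1}\Bigr)
\]
members. The last step uses $\binom{t-1}{k-1}\ge d^{k/2-k\epsilon/2-1/2}$ for large $d$, and the choice of $k$. On this event, $A$ is exactly the set $\hat A$ of vertices that lie in more than $\frac12\binom{t-1}{k-1}$ members of $\hat E$.

Declare a planted clique if $\hat A$ is a clique of size $t$. Without planting, such a clique exists with probability at most $d^t2^{-\binom tk}=o(1)$. The sum of the error probabilities is at most $1/10+o(1)$, contradicting (HPC).

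\medskip\noindent\textbf{Part (c).} We adapt the encoding of \cite{DV}. Suppose that \eqref{eq:attain} holds for some $a>0$. Fix an integer $s>\max(1,C/a)$, take $k$ and $P$ from (PRG), and put $n:=D^s$ and $r:=2^k$. Encode the tuple $S_i=(i_1,\dots,i_k)$ as
\[
 X_i:=(e_{i_1},\dots,e_{i_k})/\sqrt k\in\mathbb S^{kD-1},
\]
where the $e_j$ are standard basis vectors. For $y=(y^{(1)},\dots,y^{(k)})\in\R^{kD}$, let $F(y):=\sqrt k\,(z^\top y^{(1)},\dots,z^\top y^{(k)})$, so that $F(X_i)=z_{S_i}$. For $\tau\in\{-1,1\}^k$, define
\[
 E_\tau:=\{y\in\R^{kD}:\|F(y)-\tau\|^2+\|y\|^2/4\le1/2\}.
\]
These ellipsoids are translates of one another: their defining functions have the same quadratic part and, by symmetry, the same minimum. They are disjoint, since $F(y)$ has sign pattern $\tau$ on $E_\tau$. They lie in $B(0,\sqrt2)$, and $X_i\in E_\tau$ exactly when $z_{S_i}=\tau$. Give the region $E_\tau\cap\mathbb S^{kD-1}$ the level $P(\tau)$, and the background the level $1/2$. Then $\mu_i=P(z_{S_i})$.

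Given challenge bits $Z_1,\dots,Z_n$, add independent $N(0,1)$ noise to obtain $Y$, and run the estimator. Answer ``pseudorandom'' if $n^{-1}\|\hat\mu-Z\|^2<1/36$. In the pseudorandom case $Z=\mu$. The bound in \eqref{eq:attain} is $D^{C-sa+o(1)}\to0$, so for large $D$ we give this answer with probability at least $9/10$.

If the bits are fair, they are conditionally independent given the design, $Y$ and the randomness of the estimator. When $Y_i\in[0,1]$, both values of $Z_i$ have conditional probability at least $1/(1+\sqrt e)>1/3$, and one of these values is at distance at least $1/2$ from $\hat\mu_i$. Also $\mathbb P(Y_i\in[0,1])>1/3$. By Hoeffding's inequality, with probability tending to one, at least $n/9$ indices have $|\hat\mu_i-Z_i|\ge1/2$. In that case we do not answer ``pseudorandom''. The advantage is at least $9/10-o(1)$, contradicting (PRG).

\medskip\noindent\textbf{Part (b).} We realise the same problem with $\sqrt2$-round bodies. Work in $\R^r\times\R^{kD}$, with the first $r$ coordinates indexed by $\tau$. Take $\M:=\{0\}\times\mathbb S^{kD-1}$ and the design points $(0,X_i)$. Put
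\[
 o_\tau:=6r(e_\tau-\mathbf 1/r)\in\R^r,\qquad\rho:=3\sqrt2\,r-1,
\]
and let $K_\tau$ be the convex hull of $\{0\}\times E_\tau$ and $B((o_\tau,0),\rho)$.

Every point $(u,y)$ of this ball has $u_\tau-u_{\tau'}\ge6r-\sqrt2\rho>0$ for all $\tau'\ne\tau$. So a point of $K_\tau$ either lies in $\{0\}\times E_\tau$ or has $u_\tau$ as the strictly largest coordinate of $u$. The bodies are therefore disjoint, and $K_\tau\cap\M=\{0\}\times(E_\tau\cap\mathbb S^{kD-1})$, which satisfies (A1).

Finally, the distance from $(o_\tau,0)$ to any point of $\{0\}\times E_\tau$ is at most
\[
 6r\sqrt{1-1/r}+\sqrt2\le6r-3+\sqrt2\le6r-\sqrt2=\sqrt2\,\rho .
\]
Thus $K_\tau$ is $\sqrt2$-round, and hence $\kappa$-round for every $\kappa\ge\sqrt2$. Since $d=r+kD=O(D)$, the distinguisher of part (c) applies unchanged.\qed

\subsection{Proof of Corollary~\ref{cor:pac}}
Flip each label again with probability $1/4$, obtaining $Y_i\in\{0,1\}$ with flip rate $\eta':=1/4+\eta/2$. Given the design, the means form a step signal with levels $\eta'$ and $1-\eta'$. The noise has variance $\sigma^2=\eta'(1-\eta')\ge3/16$, and Hoeffding's lemma gives $\E e^{t\varepsilon_i}\le e^{t^2/8}\le e^{\sigma^2t^2}$.

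Give the new point a fair coin as its response. Permute the $n$ observations uniformly at random and run Algorithm~\ref{alg:main}. Predict membership if the fitted value at the new point exceeds $1/2$.

Suppose first that the new response were generated in the same way as the others. By exchangeability, the error probability would equal the expected fraction of misclassified design points. By Theorem~\ref{thm:main}, this is at most $1/n+16U/(1-2\eta)^2$. Each value of the new response has conditional probability at least $1/4$ in that experiment and exactly $1/2$ in ours. Our error probability is therefore at most twice as large, which gives the claim.\qed

\section{Ancillary results}
\subsection{Proof of Proposition~\ref{prop:shapes}}
We begin with a packing bound. Suppose that each piece $K$ lies in a convex \emph{envelope}, and that envelopes belonging to different regions are disjoint. Suppose also that, for each $y\in K$, the envelope contains a ball $B(z,\rho)$ with $\rho\ge b\diam(K)$ and $\|z-y\|\le\kappa\rho$.

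Take $y_0,\dots,y_h$ as in (A2). Let $\epsilon:=\max_l\|y_l-y_0\|$ and $t:=b\min_l\diam(K_{a_l})$; we may assume $t>0$. Contracting each ball towards its point $y_l$ gives disjoint balls $B(z_l,t)$ with $\|z_l-y_0\|\le\kappa t+\epsilon$. Hence
\[
 2h(h+1)t^2\le\sum_{l<l'}\|z_l-z_{l'}\|^2\le(h+1)\sum_l\|z_l-y_0\|^2\le(h+1)^2(\kappa t+\epsilon)^2 .
\]
So (A2) holds with $c=b\{\sqrt{2h/(h+1)}-\kappa\}$ whenever this number is positive.

For (b), each piece is its own envelope and $b=1/(2\kappa)$. For (c), take the same envelopes with $\kappa=1$ and $h=2$, and note that $2/\sqrt3-1>1/7$. An ellipsoid with semi-axes in $[t,\chi t]$ has principal radii of curvature at least $t/\chi$. By Blaschke's rolling theorem \cite[Section~3.2]{Schneider}, it is a union of balls of that radius, and its diameter is at most $2\chi t$.

For (a), take as pieces the solid caps $K:=\{x:\|x\|\le1,\ \alpha^\top x\ge\beta\}$, which have diameter $2\sqrt{1-\beta^2}$. They are disjoint. Indeed, from a common point of two of them one could move to the sphere in a direction having non-negative inner product with both normals, and so reach a common point of the two discs. Take as envelopes
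\[
 \{x:\beta(1+\|x\|^2)\le2\alpha^\top x\}\supseteq K.
\]
This set is the preimage of $K$ under $x\mapsto2x/(1+\|x\|^2)$, so the envelopes are disjoint. It is a ball of radius $\sqrt{1-\beta^2}/\beta$ if $\beta>0$, and a halfspace if $\beta=0$. The packing bound therefore applies with $\kappa=1$, $b=1/2$ and $h=2$.

In (d), the pieces have diameter $\omega/3$, and pieces of different regions are at least $\omega/3$ apart.\qed

\subsection{Other lemmas}
\begin{lemma}\label{lem:forster}
Let $\psi_1,\dots,\psi_N\in\R^{P}$ be non-zero, with $N\le n$. In time polynomial in $n$ and $P$ one can compute $u_1,\dots,u_N\in\R^P$, with $\|u_i\|\le1$, such that the following holds with probability at least $1-1/(4n)$. For every $w$ with $w^\top\psi_i\ne0$ for all $i$, there is a unit vector $w'$ with
\[
 (w'^\top u_i)(w^\top\psi_i)\ge0\ \text{ for all }i,\qquad\sum_i|w'^\top u_i|\ge\frac N{2P}.
\]
\end{lemma}
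\begin{proof}
We use the algorithm of Diakonikolas, Tzamos and Kane \cite{DTK}, in the form stated in \cite[Theorem~8]{APS}. In polynomial time and with high probability, it finds a non-zero subspace $\mathcal V$ and an invertible linear map $A:\mathcal V\to\mathcal V$ with two properties. First, $\mathcal V$ contains $N'\ge N\dim(\mathcal V)/P$ of the $\psi_i$. Second, the corresponding vectors $u_i:=A\psi_i/\|A\psi_i\|$ satisfy $\sum_i(v^\top u_i)^2\ge N'/(2\dim\mathcal V)$ for all unit $v\in\mathcal V$.

Both properties can be checked, so $O(\log n)$ repetitions give the stated probability. Set $u_i:=0$ if $\psi_i\notin\mathcal V$, or if every repetition fails. Let $w_{\mathcal V}\ne0$ be the projection of $w$ on $\mathcal V$, and let $w'$ be $A^{-\top}w_{\mathcal V}$ normalised. For $\psi_i\in\mathcal V$, the number $w'^\top u_i$ is a positive multiple of $w^\top\psi_i$. Finally, $\sum_i|w'^\top u_i|\ge\sum_i(w'^\top u_i)^2\ge N/(2P)$.
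\end{proof}

\begin{lemma}\label{lem:potential}
Let $s_Q>0$, $T\subseteq Q$ and $\Delta:=\Delta_T^Q(\mu;s_Q)$. Then
\[
 \Phi(T)+\Phi(Q\setminus T)\le(1-\Delta^2/2)\,\Phi(Q).
\]
\end{lemma}
\begin{proof}
We may assume $\emptyset\ne T\ne Q$. With $f_i:=(\mu_i-\bar\mu_Q)/s_Q$, put $a_j:=|Q|^{-1}\sum_{i\in T}f_i^j$ for $j=0,1,2$. Let $x:=(a_0+a_2)/2\in(0,1)$ and $y:=(a_0-a_2)^2/4+a_1^2\ge\Delta^2/4$. Then
\begin{align*}
 \frac{\Phi(T)+\Phi(Q\setminus T)}{\Phi(Q)}&=\sqrt{a_0a_2-a_1^2}+\sqrt{(1-a_0)(1-a_2)-a_1^2}\\
 &=\sqrt{x^2-y}+\sqrt{(1-x)^2-y}\le1-\frac y{2x(1-x)}\le1-2y.\qedhere
\end{align*}
\end{proof}

\section{Time complexity}\label{app:time}
We count real arithmetic, comparisons, evaluations of square roots, logarithms, exponentials and $\phi$, and draws of uniform or normal variables as single steps. The conjectures are read in the same model. We do not pursue discretisation, which is discussed in \cite{MW}.

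Algorithm~\ref{alg:main} performs at most $(\log_2n)^2$ runs, each with at most $J^{11}\le n$ calls to Algorithm~\ref{alg:cand}. A call builds $n\lceil\log_2n\rceil$ partitions. Each partition takes $O(n^2d+n^3\log n)$ steps and at most $n$ Forster transforms in dimension $p^h$. It outputs at most $n^2+2np^h+1$ distinct sets, and the contrast of each is computed in $O(n)$ steps. The total time is bounded by a fixed polynomial in $n$, $d$ and $p^h$, whatever the values of $r$, $m$ and $c$.

\end{document}
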